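# A monotone product forces renormalised steepest descent onto a two-point cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the attraction theorem for steepest descent with exact line search on a positive definite quadratic in $\mathbb{R}^d$. The theorem assumes that the smallest and largest eigenvalues of the Hessian are simple and that the initial error has a non-zero component along each of the two corresponding eigenvectors. It states that the normalised errors converge to a two-point cycle in the plane of these eigenvectors. The proof rests on one observation: the product of the absolute values of the two extreme components of the unit gradient never decreases, and its increments control the squares of all the other components. Orthogonality of successive gradients then gives the cycle. Under the same assumptions, the argument also bounds the total weight that the unit gradients carry outside the plane, with no explicit dependence on $d$.

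**Key words** Akaike's theorem; Bhatia–Davis inequality; Lyapunov function; renormalisation; steepest descent; two-point cycle.

**AMS math. subject class.** 90C25, 65F10, 37N40.

## 1 Introduction: a shorter route to the attractor

Let $A$ be a symmetric positive definite $d\times d$ matrix, $d\ge 2$, and let

$$f(x)=\tfrac12 (x-x^*)^TA(x-x^*).$$

Steepest descent with exact line search generates the points

$$x^{(k+1)}=x^{(k)}-\frac{(g^{(k)})^Tg^{(k)}}{(g^{(k)})^TAg^{(k)}}\,g^{(k)},\qquad g^{(k)}=A(x^{(k)}-x^*),\qquad k=1,2,\dots \tag{1}$$

We are concerned with the directions from which they approach $x^*$,

$$v^{(k)}=\frac{x^{(k)}-x^*}{\|x^{(k)}-x^*\|}.$$

Forsythe and Motzkin [8] conjectured that these directions alternate in the limit between two vectors, both in the plane of the extreme eigenvectors of $A$. Akaike [2] proved this. He regarded the squared components of the unit gradient as a probability distribution on the eigenvalues and showed that its variance never decreases. Other proofs are given in [1, 7, 9], and a Hilbert-space version, which we do not treat, is in [12]. The statement proved below is Theorem 1 of Pronzato, Wynn and Zhigljavsky [11].

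The variance does not reveal which eigenvalues survive, and much of the work in a proof based on it goes into finding them. In [11], moment determinants first show that the mass concentrates on two eigenvalues. The pair is next shown to become fixed, and is then identified by contradiction, before the cycle is obtained. The simplest earlier argument known to us is that of Faber, Liesen and Tichý [6]. They use the monotone variance to show that the limit set of the even iterates is connected, that each limit point involves exactly two eigenvalues, and that only finitely many such points are possible. This gives convergence, but a further argument is needed to identify the two eigenvalues.

We replace the variance by the product of the absolute values of the two extreme components of the unit gradient. This product never decreases, by the Bhatia–Davis inequality [3], whose one-line proof is included below. A single telescoping sum then shows both that the two extreme components stay away from zero and that all the others are square-summable. No determinants, limit sets or arguments by contradiction are needed.

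Related quantities have been used for other iterations. The closest is in Lu, Diakonikolas and Wang [10], who analyse an averaged ("lazy") variant of the iteration through the Kullback–Leibler divergence between a distribution on the two extreme eigenvalues and the current one. When the former has equal weights, that divergence is minus the logarithm of twice our product. Linear combinations of logarithms of the weights, monotone from some iteration onwards along each parity, also occur in work on restarted conjugate gradients [4, 5]. We are not aware of an earlier proof of the attraction theorem from the monotonicity of the product along (1).

Section 2 contains the complete proof and uses no outside result. Section 3 draws a quantitative consequence.

## 2 Attraction theorem

**Theorem 1** *Let $A$ have eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_{d-1}<\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. Put $V=\mathrm{span}(u_1,u_d)$ and $\rho=\lambda_d/\lambda_1$. Assume that*

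$$u_1^Tv^{(1)}\neq0\quad\text{and}\quad u_d^Tv^{(1)}\neq 0, \tag{2}$$

*and choose the signs of $u_1,u_d$ so that both numbers are positive. Then $x^{(k)}\ne x^*$ for all $k$, and there is a number $t>0$ such that, as $j\to\infty$,*

$$v^{(2j-1)}\to v_+=\frac{\rho u_1+t\,u_d}{\sqrt{\rho^2+t^2}},\qquad v^{(2j)}\to v_-=\frac{\rho u_1-t^{-1}u_d}{\sqrt{\rho^2+t^{-2}}}. \tag{3}$$

*One step of the renormalised algorithm exchanges $v_+$ and $v_-$. In particular, $w^Tv^{(k)}\to0$ for every $w\in V^\perp$, and $\{v^{(k)}\}$ converges to a two-point cycle.*

**Proof.**

Write the unit gradient $q^{(k)}=g^{(k)}/\|g^{(k)}\|$ in the basis $u_1,\dots,u_d$, and set

$$\mu_k=\sum_{i=1}^d\lambda_i\,(q_i^{(k)})^2,\qquad \sigma_k=\Big(\sum_{i=1}^d(\lambda_i-\mu_k)^2(q_i^{(k)})^2\Big)^{1/2}.$$

By (1), $g^{(k+1)}=(I-A/\mu_k)\,g^{(k)}$. Hence, provided that $\sigma_k>0$,

$$q_i^{(k+1)}=\frac{\mu_k-\lambda_i}{\sigma_k}\,q_i^{(k)},\qquad i=1,\dots,d. \tag{4}$$

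Define

$$a_k=q_1^{(k)},\qquad b_k=(-1)^{k-1}q_d^{(k)},\qquad e_k=\sum_{1<i<d}(q_i^{(k)})^2,$$

so that $a_k^2+b_k^2+e_k=1$. We have $a_1,b_1>0$. If $a_k,b_k>0$, then $\lambda_1<\mu_k<\lambda_d$ and $\sigma_k>0$, and (4) gives

$$a_{k+1}=\frac{\mu_k-\lambda_1}{\sigma_k}\,a_k>0,\qquad b_{k+1}=\frac{\lambda_d-\mu_k}{\sigma_k}\,b_k>0. \tag{5}$$

Thus the algorithm never terminates, and $a_k,b_k>0$ for all $k$.

We show **(i)** that $\sum_k e_k<\infty$ while $a_k$ and $b_k$ stay away from zero, and **(ii)** that $b_k/a_k$ converges along the odd and along the even indices. We then **(iii)** return to $v^{(k)}$.

**(i).** Expanding the quadratic $(\lambda-\lambda_1)(\lambda_d-\lambda)$ about $\lambda=\mu_k$ and averaging with the weights $(q_i^{(k)})^2$ gives

$$h_k:=\sum_{i=1}^d(\lambda_i-\lambda_1)(\lambda_d-\lambda_i)(q_i^{(k)})^2=(\mu_k-\lambda_1)(\lambda_d-\mu_k)-\sigma_k^2. \tag{6}$$

Choose $\eta>0$ such that $(\lambda_i-\lambda_1)(\lambda_d-\lambda_i)\ge\eta$ for $1<i<d$. Then $h_k\ge\eta e_k\ge0$. (The inequality $h_k\ge0$ is that of Bhatia and Davis.) Multiplying the two equations in (5), we find that $c_k=a_kb_k$ satisfies

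$$\boxed{\,c_{k+1}=c_k\Big(1+\frac{h_k}{\sigma_k^2}\Big).\,} \tag{7}$$

So $c_k\ge c_1>0$. Since $a_k,b_k\le1$, it follows that

$$c_1\le a_k\le 1,\qquad c_1\le b_k\le1 . \tag{8}$$

Also $\sigma_k\le L:=\lambda_d-\lambda_1$, so (7) gives $c_{k+1}-c_k\ge c_1\eta\, e_k/L^2$. Summing over $k$ and using $c_k\le1$, we obtain

$$\sum_{k=1}^\infty e_k<\infty. \tag{9}$$

**(ii).** By (4) and the definition of $\mu_k$, the vectors $q^{(k)}$ and $q^{(k+1)}$ are orthogonal. Therefore

$$|b_kb_{k+1}-a_ka_{k+1}|=\Big|\sum_{1<i<d}q_i^{(k)}q_i^{(k+1)}\Big|\le\frac{e_k+e_{k+1}}2 .$$

Put $t_k=b_k/a_k$ and $\delta_k=t_kt_{k+1}-1$. Dividing the last inequality by $a_ka_{k+1}\ge c_1^2$ and using (9), we get $\sum_k|\delta_k|<\infty$. By (8), $t_{k+1}\ge c_1$, so

$$|t_{k+2}-t_k|=\frac{|\delta_{k+1}-\delta_k|}{t_{k+1}}\le\frac{|\delta_{k+1}|+|\delta_k|}{c_1}$$

is summable as well. Hence $t_{2j-1}$ converges to some $t\ge c_1$. Since $t_kt_{k+1}\to1$, we also have $t_{2j}\to 1/t$.

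**(iii).** As $e_k\to0$ and $a_k\ge c_1$, part (ii) shows that $q^{(k)}/a_k$ tends to $u_1+t\,u_d$ along the odd indices and to $u_1-t^{-1}u_d$ along the even ones. The vector $v^{(k)}$ is obtained by applying $A^{-1}$ to $q^{(k)}/a_k$ and normalising, which gives (3).

Finally, start from a gradient that is a positive multiple of either $u_1+t\,u_d$ or $u_1-t^{-1}u_d$. By (4), the next gradient lies in $V$, is orthogonal to the present one, and has a positive first component. It is therefore a positive multiple of the other vector. So the algorithm exchanges $v_+$ and $v_-$.

■

**Remark 1** *Multiple extreme eigenvalues, and starting points $x^{(1)}\neq x^*$ that violate (2), need no separate proof. Let $W$ be spanned by the non-zero projections of $x^{(1)}-x^*$ on the eigenspaces of $A$. This space is invariant under $A$ and contains every $x^{(k)}-x^*$. If $\dim W=1$, the algorithm stops after one step. Otherwise the restriction of $A$ to $W$ has simple eigenvalues and satisfies (2), so Theorem 1 applies to it.*

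## 3 Approach to the attractor

The quantity $e_k$ is the squared distance from the unit gradient to $V$. Reading (7) multiplicatively turns (9) into an explicit bound, in which the starting point enters only through the logarithm of $c_1=|q_1^{(1)}q_d^{(1)}|$.

**Theorem 2** *Under the assumptions of Theorem 1, with $h_k$, $\eta$ and $L$ as in its proof,*

$$\eta\sum_{k=1}^\infty e_k\;\le\;\sum_{k=1}^\infty h_k\;\le\;\frac{L^2}{4}\,\log\frac1{2c_1}. \tag{10}$$

*The constant $1/4$ cannot be replaced by a smaller one valid for all $A$ and $x^{(1)}$.*

**Proof.**

The first inequality follows from $h_k\ge\eta e_k$. For the second, note that $(\mu_k-\lambda_1)(\lambda_d-\mu_k)\le L^2/4$. By (6) and (7),

$$\frac{c_k}{c_{k+1}}=1-\frac{h_k}{(\mu_k-\lambda_1)(\lambda_d-\mu_k)}\le 1-\frac{4h_k}{L^2}\le\exp\Big(-\frac{4h_k}{L^2}\Big).$$

Multiply these inequalities for $k=1,\dots,n$, use $c_{n+1}\le(a_{n+1}^2+b_{n+1}^2)/2\le1/2$, and let $n\to\infty$. This proves (10).

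For the last assertion take $d=3$, $\lambda_2=(\lambda_1+\lambda_3)/2$, $a_1=b_1$ and $e_1=\epsilon\in(0,1)$. Then $\mu_1=\lambda_2$, so (4) gives $e_k=0$ for $k\ge2$. Hence $\sum_kh_k=\epsilon L^2/4$, while the right-hand side of (10) equals $-(L^2/4)\log(1-\epsilon)$. The ratio of the two tends to $1$ as $\epsilon\to0$.

■

In particular, for any $\epsilon>0$, the number of iterations at which $e_k\ge\epsilon$ is at most

$$\frac{L^2}{4\eta\epsilon}\log\frac1{2c_1}.$$

This bounds how many such iterations there are, but not when the last one occurs.

## References

[1] M. Afanasjew, M. Eiermann, O.G. Ernst, and S. Güttel. A generalization of the steepest descent method for matrix functions. *Electron. Trans. Numer. Anal.*, 28:206–222, 2008.

[2] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

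[3] R. Bhatia and C. Davis. A better bound on the variance. *Amer. Math. Monthly*, 107(4):353–357, 2000.

[4] M.J. Colbrook, G. Stepaniants, and A. Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.

[5] V. Faber, Jarek Liesen, Jörg Liesen, and P. Tichý. On the cyclic limiting behavior of the restarted Arnoldi algorithm for real symmetric matrices with restart length $s=2$. arXiv:2610.16492, 2026.

[6] V. Faber, J. Liesen, and P. Tichý. On the Forsythe conjecture. *BIT*, 63:49, 2023. arXiv:2209.14579.

[7] G.E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, 11:57–76, 1968.

[8] G.E. Forsythe and T.S. Motzkin. Asymptotic properties of the optimum gradient method (abstract). *Bull. Amer. Math. Soc.*, 57:183, 1951.

[9] C.C. Gonzaga and R.M. Schneider. On the steepest descent algorithm for quadratic functions. *Comput. Optim. Appl.*, 63:523–542, 2016.

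[10] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

[11] L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky. Renormalised steepest descent converges to a two-point attractor. Manuscript.

[12] L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb{R}^d$ and Hilbert spaces. *Math. Program.*, 107:409–438, 2006. arXiv:0802.4382.
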